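# The Exact Limit of Splicing for Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splicing algorithm SCOPE learns about its objective only by refitting it on supports of size at most $s$. We ask how ill-conditioned the objective can be before such refits, however they are used, stop revealing an $s^*$-sparse minimizer. Let $\kappa$ be the restricted condition number and $\delta=(\kappa-1)/(\kappa+1)$. The exact threshold is
$$\delta^2=\tfrac12\Big(1+\sqrt{1-s^*/s}\Big).$$
It equals $\kappa=3+2\sqrt2$ when $s=s^*$, and it corresponds to $s\sim\kappa s^*/16$ for large $\kappa$. Below the threshold, a new deterministic algorithm with one refit per iteration converges linearly and recovers the support, also under noise. Above it, every randomized method that evaluates the objective only at $s$-sparse points needs exponentially many evaluations, even if the objective is smooth and strongly convex on the whole space. We also find the limit of memoryless descent rules, the class containing SCOPE. It is $\kappa=4$ when $s=s^*$ and $s\sim\kappa^2s^*/4$ for large $\kappa$.

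## 1. Introduction

We study the reach of algorithms for the problem
$$\min_{\theta\in\mathbb R^p} f(\theta)\quad\text{s.t. }\|\theta\|_0\le s, \tag{1}$$
where $f$ is differentiable and has curvature between $m$ and $M$ on low-dimensional coordinate subspaces. The target is a vector $\theta^*$ with $s^*\le s$ nonzero entries at which $\nabla f$ is small. Compressed sensing is the case of a least-squares objective. Throughout, $\kappa=M/m$ and $\delta=(M-m)/(M+m)$.

Zhu et al. (2024) proposed SCOPE for (1), extending the splicing method of Zhu et al. (2020). SCOPE minimizes $f$ on a support of size $s$, an operation we call a *refit*. It uses the fitted coefficients and the gradient to propose exchanges of coordinates, and accepts an exchange only if the objective decreases. Its authors prove support recovery from every initial support if $s=s^*$ and $\kappa\le1.49$, or if $s>(1+2\kappa^2)s^*$.

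### 1.1 Literature review

The closest work falls into two groups.

- *Methods with sparse iterates.* For least squares with $s=s^*$ and conditioning of order $3s$, hard thresholding pursuit (HTP) succeeds when $\delta<1/\sqrt3$ (Foucart, 2011). Iterative hard thresholding (IHT) succeeds when $\delta<(\sqrt5-1)/2$, that is, $\kappa<2+\sqrt5\approx4.24$ (Zhao and Luo, 2020; see also Shen and Li, 2018). This is the best published bound of that order we know for a thresholding method. For general $f$, the single-exchange method OMPR (Jain et al., 2011) succeeds when $s>\kappa^2s^*/4$ (Axiotis and Sviridenko, 2021). Adaptive regularization achieves $s=O(\kappa s^*)$ (Axiotis and Sviridenko, 2021, 2022), and optimal thresholding operators achieve $s>(2\kappa-1)s^*$ (Liu and Barber, 2020). These linear bounds address the more demanding task of competing with every $s^*$-sparse vector, and they use conditioning of lower order than ours.

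- *Relaxations and lower bounds.* For linear measurements, basis pursuit has the sharp condition $\delta<\sqrt{1-1/t}$ at order $ts^*$, $t\ge4/3$ (Cai and Zhang, 2014). It optimizes over dense vectors and so lies outside the class studied here. Liu and Barber (2020) prove their bound optimal among thresholding iterations with step size $1/M$. Lin et al. (2026) rule out sparsity $O(\kappa^{1-\varepsilon}s^*)$ for sparse least-squares approximation in polynomial time, assuming a form of the Small-Set Expansion Hypothesis.

### 1.2 Motivation, Proposal and Contribution

SCOPE combines two design choices. It never evaluates $f$ outside the feasible set of (1), and it only makes improving moves computed from the current refit. What does each choice cost? We answer this by finding the limit of *all* algorithms that make these choices. Put
$$\delta_\star(\rho)=\Big[\tfrac12\big(1+\sqrt{1-1/\rho}\,\big)\Big]^{1/2},\qquad \rho\ge1 .$$
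The inequality $\delta<\delta_\star(s/s^*)$ holds exactly when
$$\kappa<3+2\sqrt2\qquad\text{or}\qquad s>\frac{s^*}{4\delta^2(1-\delta^2)}=\frac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}\,s^* . \tag{2}$$

Our contributions are the following.

1. **An algorithm that reaches the threshold.** We propose SPAR (splicing with accumulated relevance). Under (2) it recovers the support and converges linearly (Theorems 3 and 5). For $s=s^*$ it raises SCOPE's bound $1.49$, and IHT's bound $4.24$, to $3+2\sqrt2\approx5.83$ at the same order $3s$.

2. **A matching lower bound.** If $\delta>\delta_\star(s/s^*)$, every method confined to the feasible set needs exponentially many evaluations (Theorem 7). The bound is unconditional, and it allows randomness, memory and unlimited computation.

3. **The cost of memoryless descent.** No rule of SCOPE's type succeeds from every initial support beyond $\kappa=4$ at $s=s^*$, or below $s\sim\kappa^2s^*/4$ for large $\kappa$ (Theorem 9). Both constants are sharp. The first is attained by using SCOPE's relevance scores as sampling weights (Theorem 10).

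### 1.3 Organization

Section 2 describes SPAR. Section 3 states its guarantees and the lower bounds. Section 4 treats compressed sensing, and Section 5 concludes. The proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2. Algorithm

### 2.1 Notation

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$, and $[a]_0^1=\min(a_+,1)$. For $\mathcal A\subseteq[p]$, $x_{\mathcal A}$ is the subvector on $\mathcal A$, and $x|_{\mathcal A}$ is its extension by zeros. The refit $\theta^{\mathcal A}$ minimizes $f$ over vectors supported in $\mathcal A$, and $F(\mathcal A)=f(\theta^{\mathcal A})$. In particular, $\nabla_{\mathcal A}f(\theta^{\mathcal A})=0$.

Let $\mathcal A^*=\operatorname{supp}(\theta^*)$, $s^*=|\mathcal A^*|$ and $\vartheta=\min_{j\in\mathcal A^*}|\theta^*_j|$. For $0<m<M$, put $c=(M+m)/2$ and $\nu=(M-m)/2$, so that $\delta=\nu/c$. We call $f$ *$(m,M)$-conditioned of order $K$* if
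$$\tfrac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac M2\|x-y\|^2\quad\text{whenever }\|x-y\|_0\le K .$$
This is the restricted strong convexity and smoothness used by Zhu et al. (2024).

### 2.2 The SPAR algorithm

SPAR keeps a possibly dense vector $u$, at which $f$ is never evaluated. The relevance of coordinate $j$ is $u_j^2$, and the active set $\mathcal A$ consists of the $s$ most relevant coordinates.

Fix $\gamma\in(\delta,1)$ and $\beta>1$, and set
$$\omega=1-\gamma^2,\qquad \alpha=\gamma(\gamma-\delta),\qquad \mu=1-1/\beta,\qquad L=K-s-s^* .$$
Let $\theta=\theta^{\mathcal A}$ and $q=-\nabla f(\theta)/c$. Let $\mathcal B$ consist of the $L$ inactive coordinates with the largest $|q_j|$, or of all inactive coordinates if there are fewer than $L$. For $x\in\mathbb R^p$ and $\pi\in\Pi=\{\pi\in[0,1]^p:\sum_j\pi_j\le s^*\}$, define
$$h(x,\pi)=\omega\sum_j\Big(\frac{x_j^2}{\pi_j}-x_j^2\Big)+\omega\|x-\theta\|^2-2\langle q,x\rangle+\sum_{j\in\mathcal B}q_j^2+\sum_{j\notin\mathcal B}\pi_jq_j^2 . \tag{3}$$
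Here $0/0=0$, and $x_j^2/0=+\infty$ for $x_j\neq0$.

One can read $\pi_j$ as the probability that coordinate $j$ is true, and $x$ as the mean of a random sparse vector. The first sum is then the smallest total variance that vector can have. Without noise, $h$ is nonpositive at the truth. Below the threshold, it is nonnegative at $x=u$ for every $\pi$. A proximal step on $h$ therefore moves $u$ towards $\theta^*$.

> **Algorithm 1 (SPAR).** Set $u^0=0$. For $t=0,1,\dots$:
> 1. Let $\mathcal A^t$ index the $s$ largest $|u^t_j|$, with ties broken arbitrarily.
> 2. Refit $\theta^t=\theta^{\mathcal A^t}$ and form $h_t$ by (3).
> 3. Let $(u^{t+1},\pi^{t+1})$ minimize $h_t(x,\pi)+\alpha\|x-\theta^t\|^2+\beta\|x-u^t\|^2$ over $\mathbb R^p\times\Pi$.

Two remarks are in order.

- **(Cost per iteration)** Step 3 is a one-dimensional search. Put $z=\beta u^t+(\omega+\alpha)\theta^t+q$ and $b_j=q_j^2\,\mathbf 1\{j\notin\mathcal B\}$. The optimality conditions give
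$$\pi_j=\Big[\frac{|z_j|\sqrt{\omega/(\Lambda+b_j)}-\omega}{\alpha+\beta}\Big]_0^1,\qquad u_j^{t+1}=\frac{\pi_jz_j}{\omega+(\alpha+\beta)\pi_j},$$
where $\pi_j=0$ if $z_j=0$, and $\Lambda\ge0$ is the least value with $\sum_j\pi_j\le s^*$. Each iteration uses one refit, whereas SCOPE uses up to $s$. Unlike SCOPE, SPAR needs the bounds $m$ and $M$.

- **(Earlier ideas)** The Support Exploration Algorithm of Mohamed et al. (2024) also lets a dense accumulated vector select the support to refit, with a different update and more restrictive guarantees. The quantity $\min_{\pi\in\Pi}\sum_jx_j^2/\pi_j$ is the squared $k$-support norm with $k=s^*$ (Argyriou et al., 2012; McDonald et al., 2016). Using each gradient to confine the minimizer to a ball is the viewpoint of Bubeck et al. (2015).

| | $s=s^*$ | Sparsity as $\kappa\to\infty$ |
|---|---|---|
| SCOPE, guarantee of Zhu et al. (2024) | $\kappa\le1.49$ | $2\kappa^2s^*$ suffices |
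| Best descent rule (sharp) | $\kappa<4$ | $\kappa^2s^*/4$ |
| Best feasible method, SPAR (sharp) | $\kappa<3+2\sqrt2$ | $\kappa s^*/16$ |

*Table 1: Recovery thresholds. Section 3 gives the orders of conditioning.*

## 3. Algorithmic Properties

### 3.1 Assumptions

**Assumption 1.** The function $f$ is $(m,M)$-conditioned of order $K>s+s^*$, and
$$\delta^2<\gamma^2<\min\Big\{\delta_\star(s/s^*)^2,\ 1-\frac{s^*}{K-s}\Big\}.$$

The second term in the minimum is redundant if $s=s^*$ and $K=3s$. It is redundant for every $s\ge s^*$ if $K=5s$, because $1-\delta_\star(\rho)^2\ge1/(4\rho)$.

We run SPAR with any $\beta>1$ such that
$$s\Big[1-\frac{\beta}{\beta-\omega}(1-2\omega\mu)_+^2\Big]\ge s^*,\qquad \frac{\mu\omega L}{\gamma^2}-\frac{\omega s}{\beta-\omega}\ge s^* . \tag{4}$$
Under Assumption 1, every large $\beta$ qualifies. If $\omega>1/2$, the first left side eventually equals $s$. Otherwise it tends to $4\omega(1-\omega)s>s^*$. The second left side tends to $\omega L/\gamma^2>s^*$. For $s=s^*$ and $K=3s$ one may take $\beta=2\omega/(2\omega-1)$.

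To measure the noise, let $\zeta=\max_{|\mathcal T|\le K}\|\nabla_{\mathcal T}f(\theta^*)\|$ and $\bar\zeta=\zeta/(c(\gamma-\delta))$.

**Assumption 2.** $\bar\zeta<\vartheta/\sqrt2$.

For $s=s^*$, the assumptions of Zhu et al. (2024) imply both of ours with $K=3s$ and $\gamma=0.7$. Their gradient condition gives $\zeta\le0.35\sqrt3\,(1.49m-M)\vartheta<0.3\,m\vartheta$, while Assumption 2 permits $\zeta\le0.44\,m\vartheta$ whenever $\kappa\le1.49$.

### 3.2 Guarantees on Solution

**Theorem 3.** *Under Assumptions 1 and 2, the $s^*$ largest entries of $|u^t|$ are exactly those in $\mathcal A^*$ whenever*
$$t>\frac{\log\big(\|\theta^*\|^2/(\vartheta^2/2-\bar\zeta^2)\big)}{\log(1+\alpha/\beta)} .$$
*In particular, $\mathcal A^t\supseteq\mathcal A^*$. If $s=s^*$, then $\theta^t$ is the oracle solution $\theta^{\mathcal A^*}$.*

**Corollary 4.** *Let $\nabla f(\theta^*)=0$, and suppose that either*

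*(i) $s=s^*$, $K=3s$ and $\kappa<3+2\sqrt2$, or*

*(ii) $K=5s$ and $\delta<\delta_\star(s/s^*)$.*

*Then SPAR reaches $\theta^t=\theta^*$ after $O(1+\log(\|\theta^*\|/\vartheta))$ refits. The implied constant depends only on $\kappa$ and $s/s^*$.*

For example, $s=2s^*$ allows every $\kappa\le25$.

### 3.3 Convergence Analysis

**Theorem 5.** *Under Assumption 1, for all $t\ge0$,*
$$\|u^t-\theta^*\|^2\le\Big(\frac{\beta}{\alpha+\beta}\Big)^t\|\theta^*\|^2+\bar\zeta^2 .$$

The rate does not depend on $p$. To see how it depends on $\kappa$, fix $\varepsilon>0$ and let $\kappa\to\infty$ with $s\ge(1+\varepsilon)\kappa s^*/16$ and $K=5s$. Take $\omega=4/((1+\varepsilon/2)\kappa)$. Both left sides of (4) are then $(4-5/\beta+o(1))\,\omega s$, so a constant $\beta$ suffices, and $\alpha$ has order $1/\kappa$. The transient term therefore halves every $O_\varepsilon(\kappa)$ iterations.

### 3.4 Optimality among Feasible Methods

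**Definition 6.** A *feasible method* is an adaptive, possibly randomized procedure that knows $p,s,s^*,m,M$. Each query is either an $s$-sparse point $\theta$, or a set $\mathcal A$ with $|\mathcal A|\le s$, in which case $\theta=\theta^{\mathcal A}$. The answer is $(\theta,f(\theta),\nabla f(\theta))$. The output is a set of at most $s$ coordinates.

SCOPE, SPAR, IHT, HTP and OMPR are feasible methods.

**Theorem 7.** *Fix $\rho\ge1$ and $0<m<M$ with $\delta>\delta_\star(\rho)$. There is $b>0$ such that the following holds for all large $s^*$, all $s\in[s^*,\rho s^*]$ and all $p\ge2\rho s^*$. For every feasible method with $Q$ queries there is a function $f$ such that:*

*(i) $f$ is $m$-strongly convex and $M$-smooth on $\mathbb R^p$;*

*(ii) its unconstrained minimizer $\theta^*\in\{0,1\}^p$ has $s^*$ nonzero entries;*

*(iii) with probability at least $1-4(Q+1)e^{-bs^*}$, the output misses more than $bs^*$ elements of $\mathcal A^*$.*

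Together with Corollary 4, this shows that $\delta_\star$ is the exact threshold. Ordinary gradient descent minimizes these functions at a linear rate. The whole difficulty comes from staying inside the feasible set, even though that set contains the minimizer.

### 3.5 The Limit of Descent Rules

**Definition 8.** At a support $\mathcal A$ of size $s$, a *descent rule* lists at most $Q$ candidate supports of size $s$. The list may depend on $\mathcal A$, $\theta^{\mathcal A}$, $f(\theta^{\mathcal A})$, $\nabla f(\theta^{\mathcal A})$, the problem constants and fresh random bits. The rule moves to a candidate with smaller $F$, and stops if there is none.

SCOPE is a descent rule, with $Q$ equal to its maximum splicing size. Since its guarantees cover every initial support, we use the same standard.

**Theorem 9.** *Consider either of the following settings:*

*(i) $\kappa>4$ and $s=s^*$;*

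*(ii) $\varepsilon\in(0,1)$, $\kappa\ge\kappa_0(\varepsilon)$ and $s^*\le s\le(1-\varepsilon)\kappa^2s^*/4$.*

*There is $b>0$, depending only on $\kappa$ and $\varepsilon$, such that for all large $s^*$ there are a dimension $p$ and a support $\mathcal A$ with the following property. For every descent rule, some quadratic $f$ with condition number at most $\kappa$ has an $s^*$-sparse minimizer with $\mathcal A^*\not\subseteq\mathcal A$, and the rule stops at $\mathcal A$ with probability at least $1-4Qe^{-bs^*}$.*

Thus the quadratic dependence on $\kappa$ in the guarantee of Zhu et al. (2024) cannot be removed by larger splices, or by any other score computed from the current coefficients and gradient. The constant $1/4$ is sharp, because OMPR is a descent rule and attains it (Axiotis and Sviridenko, 2021).

To attain the constant in (i), we replace ranking by sampling. Fix an integer $\ell>s$ and let $\varphi=1-s/\ell$. Given a vector $z$ on an index set $\mathcal J$, we *draw $k$ indices* as follows. If $k=0$, or if $z$ has at most $k$ nonzero entries, take $k$ indices of largest magnitude. Otherwise choose $\lambda>0$ so that the numbers
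$$\pi_j=\big[1+(z_j^2/\lambda-1)/\varphi\big]_0^1,\qquad j\in\mathcal J, \tag{5}$$
sum to $k$. Lay half-open intervals of lengths $\pi_j$ end to end from the origin. Select those meeting $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. This is systematic sampling (Madow, 1949). It selects exactly $k$ indices and includes $j$ with probability $\pi_j$. Rescaling $z$ does not affect it.

For each $k\le\min(s,p-s)$, *proportional splicing* draws $s-k$ active indices using $\theta^{\mathcal A}$ and $k$ inactive indices using $\nabla f(\theta^{\mathcal A})$, with a common $U$. As $U$ varies, at most $p$ supports arise for each $k$. The rule lists all of them and takes the best, so it is deterministic and needs no step size.

**Theorem 10.** *Let $s=s^*$ and $\nabla f(\theta^*)=0$, and let $f$ be $(m,M)$-conditioned of order $2s+\ell$. At every $\mathcal A\ne\mathcal A^*$, the best candidate $\widetilde{\mathcal A}$ of proportional splicing satisfies*
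$$F(\widetilde{\mathcal A})-f(\theta^*)\le\frac{(\sqrt\kappa-1)^2}{1-s/\ell}\,\big(F(\mathcal A)-f(\theta^*)\big).$$

For each $\kappa<4$, the factor is below one once $\ell/s$ is a large enough constant, and the rule then ends at $\mathcal A^*$. The instances of Theorem 9 are conditioned at every order. So $4$ is the exact threshold when the order may be a large multiple of $s$.

## 4. Application to Compressed Sensing

Let $y=X\theta^*+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, and let $f(\theta)=\|y-X\theta\|^2/(2n)$ and $s=s^*$. Suppose the columns of $X$ have norm $\sqrt n$. Suppose also that the eigenvalues of $X_{\mathcal T}^\top X_{\mathcal T}/n$ lie in $[m,M]$ for all $|\mathcal T|\le3s$, with $\delta<\gamma<1/\sqrt2$. Then Assumption 1 holds.

A union bound gives $\zeta\le2\sigma\sqrt{3s\log p/n}$ with probability at least $1-2/p$. On that event, Theorem 3 shows that SPAR returns the oracle least-squares estimator provided
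$$n>\frac{24\,\sigma^2s\log p}{c^2(\gamma-\delta)^2\vartheta^2}.$$
Theorem 7 does not apply to least squares, since $p+1$ sparse queries determine a quadratic. It concerns the general nonlinear objectives for which SCOPE was designed.

## 5. Conclusion

Refits of size $s$ reveal an $s^*$-sparse minimizer up to the threshold (2) and no further. Memoryless descent stops well short of this limit, and one accumulated vector is enough to reach it.

We have not determined the feasible threshold at order $3s$ when $s>s^*$, or the descent threshold at order exactly $3s$. It would also be useful to have a version of SPAR that adapts to unknown $m$ and $M$.

## Appendix A. Proof for Theoretical Results

### A.1 Proof Sketch for the Core Results

**Sketch for Theorems 3 and 5.** Two lemmas describe one iteration, whose index we suppress. Let $\pi^*$ be the indicator vector of $\mathcal A^*$. The first lemma says that $h$ is small at the truth.

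**Lemma 11.** *Under Assumption 1, $h(\theta^*,\pi^*)+\alpha\|\theta^*-\theta\|^2\le\alpha\bar\zeta^2$.*

The second says that $h$ cannot be very negative near $u$, whatever the refit returns. This is where the threshold enters.

**Lemma 12.** *If (4) holds, then $h(x,\pi)+\beta\|x-u\|^2\ge0$ on $\mathbb R^p\times\Pi$.*

Strong convexity of the proximal problem turns these two bounds into a contraction.

**Sketch for Theorem 7.** We hide a random support behind a symmetric function, as in the oracle lower bounds of Vondrák (2013). The mean of the hidden minimizer is dense, so it is far from every feasible point. This leaves room to move the minimizer without changing the answers to typical queries. We use two known results.

**Lemma 13** (Wells, 1973; see also Azagra et al., 2018). *Let $E\subseteq\mathbb R^p$, $\psi:E\to\mathbb R$, $G:E\to\mathbb R^p$ and $\nu>0$. There is a function on $\mathbb R^p$ with $\nu$-Lipschitz gradient that has values $\psi$ and gradients $G$ on $E$ if and only if, for all $x,y\in E$,*
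$$\Big|\psi(x)-\psi(y)-\tfrac12\langle G(x)+G(y),x-y\rangle\Big|\le\frac\nu4\|x-y\|^2-\frac{\|G(x)-G(y)\|^2}{4\nu}.$$

**Lemma 14** (Hoeffding's inequality under negative association; Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). *Let $\mathcal S$ be a uniformly random subset of prescribed size of a finite set. Let $y$ be a nonnegative vector and $Y=\sum_{j\in\mathcal S}y_j$. Then $\mathbb P(|Y-\mathbb EY|\ge a)\le2\exp(-2a^2/\|y\|^2)$ for $a>0$.*

We also use a standard fact (Nesterov, 2004, Theorem 2.1.12). If $f$ is $(m,M)$-conditioned of order $K$, then the restriction of $f-\frac c2\|\cdot\|^2$ to any coordinate subspace of dimension at most $K$ has a $\nu$-Lipschitz gradient. Auxiliary symbols below are local to each proof.

### A.2 Proofs for SPAR

**Proof of Lemma 11.** Let $\mathcal T=\mathcal A\cup\mathcal B\cup\mathcal A^*$, so $|\mathcal T|\le K$, and let $e=\theta-\theta^*$. Since $q_{\mathcal A}=0$, we have $\langle q,e\rangle=-\langle q,\theta^*\rangle$. Hence
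$$h(\theta^*,\pi^*)=\omega\|e\|^2+2\langle q,e\rangle+\|q_{\mathcal T}\|^2=\|(e+q)_{\mathcal T}\|^2-\gamma^2\|e\|^2 .$$
The standard fact gives $\|(e+q)_{\mathcal T}\|\le\delta\|e\|+\zeta/c$. By the Cauchy–Schwarz inequality,
$$(\delta\|e\|+\zeta/c)^2\le\gamma\delta\|e\|^2+\frac{\gamma}{\gamma-\delta}\cdot\frac{\zeta^2}{c^2}=(\gamma^2-\alpha)\|e\|^2+\alpha\bar\zeta^2 .\qquad\blacksquare$$

**Proof of Lemma 12.** We may assume that $h(x,\pi)$ is finite. Let $a=\min_{j\in\mathcal A}|u_j|$, so that $|u_j|\le a$ outside $\mathcal A$. Let $G$ be the largest $|q_j|$ outside $\mathcal A\cup\mathcal B$, with $G=0$ if there is no such index. Put $\Delta_j=|x_j-u_j|$ and
$$\lambda=\max\Big\{\frac a{2\omega\mu},\ \frac{\gamma G}\omega\Big\}.$$
Define $\tau\in[0,1]$ by $a=2\omega\mu(1-\tau)\lambda$, taking $\tau=0$ if $\lambda=0$. If $\tau>0$, then $G=\omega\lambda/\gamma>0$ and $|\mathcal B|=L$.

Discard the term $\omega\|(x-\theta)_{\mathcal A}\|^2\ge0$, and add $\omega\lambda^2(\sum_j\pi_j-s^*)\le0$. This gives
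$$h(x,\pi)+\beta\|x-u\|^2\ge\sum_jE_j-\omega\lambda^2s^*,$$
where $E_j$ collects the remaining terms of coordinate $j$. There are three cases.

*Case 1: $j\in\mathcal A$.* Here $E_j=\omega(x_j^2/\pi_j-x_j^2+\lambda^2\pi_j)+\beta\Delta_j^2$. The minimum of the parenthesis over $\pi_j\in[0,1]$ is $\lambda^2-(\lambda-|x_j|)_+^2$. Also, $(\lambda-|x_j|)_+\le(\lambda-a)_++\Delta_j$. Minimizing over $\Delta_j$ gives
$$E_j\ge\omega\Big[\lambda^2-\frac\beta{\beta-\omega}(\lambda-a)_+^2\Big].$$
We have $\lambda-a=\lambda[\tau+(1-\tau)(1-2\omega\mu)]$, and the map $y\mapsto y_+^2$ is convex. Therefore
$$E_j\ge\omega\lambda^2\Big\{(1-\tau)\Big[1-\frac\beta{\beta-\omega}(1-2\omega\mu)_+^2\Big]-\frac{\tau\omega}{\beta-\omega}\Big\}.$$

*Case 2: $j\in\mathcal B$.* Here $E_j=\omega(x_j^2/\pi_j+\lambda^2\pi_j)-2q_jx_j+q_j^2+\beta\Delta_j^2$. Let $y=\min(|x_j|,a)$, so that $y\le|x_j|\le y+\Delta_j$. Using $x_j^2/\pi_j+\lambda^2\pi_j\ge2\lambda y$ and $\beta\Delta_j^2-2|q_j|\Delta_j\ge-q_j^2/\beta$, we get
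$$E_j\ge2\omega\lambda y-2|q_j|y+\mu q_j^2 .$$
If $\lambda>0$, then $y\le a$ implies
$$2|q_j|y\le2\omega\lambda y+\frac{q_j^2\,y}{2\omega\lambda}\le2\omega\lambda y+\mu(1-\tau)q_j^2 .$$
If $\lambda=0$, then $y=0$ and the outer inequality still holds. So $E_j\ge\mu\tau q_j^2\ge\mu\tau G^2$, and
$$\sum_{j\in\mathcal B}E_j\ge\omega\lambda^2\,\tau\,\frac{\mu\omega L}{\gamma^2}.$$

*Case 3: $j\notin\mathcal A\cup\mathcal B$.* Since $\omega x_j^2/\pi_j-2q_jx_j\ge-\pi_jq_j^2/\omega$ and $|q_j|\le G\le\omega\lambda/\gamma$,
$$E_j\ge\frac{\omega x_j^2}{\pi_j}-2q_jx_j+\pi_jq_j^2+\omega\lambda^2\pi_j\ge\pi_j\Big(\omega\lambda^2-\frac{\gamma^2q_j^2}\omega\Big)\ge0 .$$

Let $C_1$ and $C_2$ be the two left sides of (4). Summing the three cases gives
$$\sum_jE_j\ge\omega\lambda^2[(1-\tau)C_1+\tau C_2]\ge\omega\lambda^2s^*.\qquad\blacksquare$$

**Proof of Theorem 5.** Let $\Phi$ be the objective in Step 3. The function $h_t$ is $\omega\sum_jx_j^2/\pi_j$ plus an affine function of $(x,\pi)$, so it is jointly convex. Hence $\Phi-(\alpha+\beta)\|x\|^2$ is jointly convex. Comparing the minimizer of $\Phi$ with points on the segment towards $(\theta^*,\pi^*)$ gives
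$$\Phi(\theta^*,\pi^*)\ge\Phi(u^{t+1},\pi^{t+1})+(\alpha+\beta)\|u^{t+1}-\theta^*\|^2 .$$
Lemma 12 gives $\Phi(u^{t+1},\pi^{t+1})\ge0$, and Lemma 11 bounds the left side. Thus
$$(\alpha+\beta)\|u^{t+1}-\theta^*\|^2\le\beta\|u^t-\theta^*\|^2+\alpha\bar\zeta^2 ,$$
and the theorem follows by induction. $\blacksquare$

**Proof of Theorem 3 and Corollary 4.** For the stated $t$, Theorem 5 gives $\|u^t-\theta^*\|<\vartheta/\sqrt2$. For $i\in\mathcal A^*$ and $j\notin\mathcal A^*$,
$$|u_i^t|-|u_j^t|\ge\vartheta-|u_i^t-\theta_i^*|-|u_j^t|\ge\vartheta-\sqrt2\,\|u^t-\theta^*\|>0 .$$
This proves the theorem. In the corollary, $\bar\zeta=0$, and $\gamma$ and $\beta$ can be chosen from $\kappa$ and $s/s^*$ alone. Since $\nabla f(\theta^*)=0$, the refit on $\mathcal A^t\supseteq\mathcal A^*$ is $\theta^*$. $\blacksquare$

### A.3 Proof of Theorem 7

*Step 1: geometry.* For $\xi>\rho$, let
$$R(\xi)=\frac{\xi(\xi-1)}{\xi-\rho}=(\xi-\rho)+2\rho-1+\frac{\rho(\rho-1)}{\xi-\rho}.$$
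Its infimum over $(\rho,2\rho)$ is $(\sqrt\rho+\sqrt{\rho-1})^2=\delta_\star(\rho)^2/(1-\delta_\star(\rho)^2)$. By hypothesis, this is less than $\delta^2/(1-\delta^2)=\nu^2/(mM)$. So we can fix $\xi\in(\rho,2\rho)$ and $\varepsilon\in(0,1)$ with
$$mM\,R(\xi)+2\nu M\varepsilon<\nu^2 .$$

Let $n=\lfloor\xi s^*\rfloor\le p$ and $\bar u=(s^*/n)\mathbf 1_{[n]}$. Let $\mathcal S$ be a uniformly random $s^*$-subset of $[n]$, and put $w=\mathbf 1_{\mathcal S}-\bar u$. Then $\mathbb Ew=0$ and $\|w\|^2=s^*(1-s^*/n)$.

Let $\mathcal Y=\{\theta-\bar u:\|\theta\|_0\le s\}$. An $s$-sparse vector vanishes on at least $n-s$ coordinates of $[n]$. So every $y\in\mathcal Y$ satisfies
$$\|y\|^2\ge(n-\rho s^*)(s^*/n)^2=\|w\|^2/R(n/s^*).$$
By continuity of $R$, there is $b_1>0$ such that for all large $s^*$ and all $y\in\mathcal Y$,
$$\|y\|^2\ge b_1s^*,\qquad mM\|w\|^2+2\nu M\varepsilon\|y\|^2\le\nu^2\|y\|^2 . \tag{6}$$

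*Step 2: the objective.* Let $\mathcal Y_{\mathcal S}=\{y\in\mathcal Y:|\langle y,w\rangle|\le\varepsilon\|y\|^2\}$. This set does not contain $w$, since $\varepsilon<1$. Prescribe value $0$ and gradient $0$ on $\mathcal Y_{\mathcal S}$. At $w$, prescribe value $-\frac c2\|w\|^2$ and gradient $-cw$.

The condition of Lemma 13 is trivial for two points of $\mathcal Y_{\mathcal S}$. For a pair $(w,y)$, it reads
$$2c\nu|\langle w,y\rangle|+c^2\|w\|^2\le\nu^2\|w-y\|^2 .$$
Expand the right side and use $c^2-\nu^2=mM$ and $c+\nu=M$. It then suffices that $mM\|w\|^2+2\nu M|\langle w,y\rangle|\le\nu^2\|y\|^2$, which follows from (6).

Let $\psi_{\mathcal S}$ be the resulting extension, and define
$$f_0(\theta)=\tfrac c2\|\theta-\bar u\|^2,\qquad f_{\mathcal S}(\theta)=f_0(\theta)+\psi_{\mathcal S}(\theta-\bar u).$$
Since $\nabla\psi_{\mathcal S}$ is $\nu$-Lipschitz, $f_{\mathcal S}$ is $m$-strongly convex and $M$-smooth. Moreover, $\nabla f_{\mathcal S}(\mathbf 1_{\mathcal S})=cw-cw=0$, so its minimizer is $\mathbf 1_{\mathcal S}$.

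*Step 3: indistinguishability.* Fix the method's random bits and answer its queries using $f_0$. This produces points $\theta_1,\dots,\theta_Q$ and an output $\widehat{\mathcal A}$, none of which depends on $\mathcal S$. Put $y_i=\theta_i-\bar u$.

Suppose every $y_i$ lies in $\mathcal Y_{\mathcal S}$. Then $f_{\mathcal S}$ and $f_0$ have the same value and gradient at each $\theta_i$. If $\theta_i$ is the refit of $f_0$ on a set, that gradient vanishes on the set, so $\theta_i$ is also the refit of $f_{\mathcal S}$. By induction on the queries, the run on $f_{\mathcal S}$ is identical and outputs $\widehat{\mathcal A}$.

Applying Lemma 14 to the positive and negative parts of $y_i$ gives
$$\mathbb P(y_i\notin\mathcal Y_{\mathcal S})\le4e^{-\varepsilon^2\|y_i\|^2/2}\le4e^{-\varepsilon^2b_1s^*/2}.$$
The mean of $|\mathcal S\setminus\widehat{\mathcal A}|$ is at least $s^*(n-s)/n\ge2b_2s^*$ for a constant $b_2>0$. By Lemma 14 again,
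$$\mathbb P(|\mathcal S\setminus\widehat{\mathcal A}|\le b_2s^*)\le2e^{-2(b_2s^*)^2/n}\le2e^{-b_2^2s^*/\rho}.$$
Let $b=\min\{\varepsilon^2b_1/2,\ b_2,\ b_2^2/\rho\}$. Take a union bound and average over the random bits. Some $\mathcal S$ then satisfies (iii). $\blacksquare$

### A.4 Proofs for Descent Rules

**Lemma 15.** *Let $v,\theta^*\in\mathbb R^p$ and $w=v-\theta^*$. Let $\mathcal I=[p]\setminus\mathcal A$, and suppose $C=-\langle v_{\mathcal I},w_{\mathcal I}\rangle>0$. Then*
$$f(\theta)=\tfrac12\min_{\tau\in\mathbb R}\big\{\|\theta-v+\tau w\|^2+C(1-\tau)^2\big\}$$
*is a quadratic with minimizer $\theta^*$ and condition number $1+\|w\|^2/C$. It satisfies*
$$\theta^{\mathcal A}=v|_{\mathcal A},\qquad\nabla f(\theta^{\mathcal A})=-v|_{\mathcal I},\qquad2F(\mathcal A)=\|v_{\mathcal I}\|^2+C.$$
*For every support $\widetilde{\mathcal A}$, we have $2F(\widetilde{\mathcal A})-2F(\mathcal A)=\min_\tau D(\tau)$, where*
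$$D(\tau)=\tau^2(C+\|w_{\mathcal I}\|^2)+\sum_{i\in\mathcal A\setminus\widetilde{\mathcal A}}(v_i-\tau w_i)^2-\sum_{i\in\widetilde{\mathcal A}\setminus\mathcal A}(v_i-\tau w_i)^2 .$$

**Proof.** Eliminating $\tau$ gives $f(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ with $H=I-ww^\top/(\|w\|^2+C)$. Eliminating $\theta$ first gives
$$2F(\widetilde{\mathcal A})=\min_\tau\big\{\|(v-\tau w)_{[p]\setminus\widetilde{\mathcal A}}\|^2+C(1-\tau)^2\big\}.$$
For $\widetilde{\mathcal A}=\mathcal A$, the expression in braces equals $\|v_{\mathcal I}\|^2+C+\tau^2(C+\|w_{\mathcal I}\|^2)$. It is minimized at $\tau=0$, which gives the refit, its gradient and its value. Subtracting gives $D$. $\blacksquare$

**Proof of Theorem 9.** In both parts we apply Lemma 15 with a random $\theta^*$ and nonrandom $v$ and $C$. The rule's list at $\mathcal A$ is then independent of $\theta^*$. By a union bound and averaging, it suffices to show that each fixed candidate has $D\ge0$ except with probability $4e^{-bs^*}$. Let the candidate exchange $k\ge1$ coordinates.

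*Part (i).* Define $g>0$ by $\kappa=2+g^{-2}$, so that $g^2<1/2$. The quadratic $P(\tau)=1-2g^2+g^2(1-\tau)^2$ is positive. Hence $P(\tau)\ge\xi(1+\tau^2)$ for some $\xi\in(0,g^2]$.

Let $r=\lfloor\xi^2s/2\rfloor$, $p=s+r$ and $\mathcal A=[s]$. Set $v=1$ on $\mathcal A$ and $v=g$ on $\mathcal I$. For a uniformly random $r$-subset $\mathcal N$ of $\mathcal A$, set $\theta^*=0$ on $\mathcal N$, $\theta^*=1$ on $\mathcal A\setminus\mathcal N$, and $\theta^*=2g$ on $\mathcal I$. Then $C=rg^2$ and $\|w\|^2=r(1+g^2)$, so the condition number is $\kappa$.

We have $k\le r$. Let $j=|\mathcal N\setminus\widetilde{\mathcal A}|\le k$. Then
$$D(\tau)=2g^2(r-k)\tau^2+kP(\tau)-j(2\tau-\tau^2)\ge\xi(k+r\tau^2)-2j|\tau|\ge2|\tau|\big(\xi\sqrt{kr}-j\big).$$
This is nonnegative if $j\le\xi^2r$, because then $j^2\le\xi^2kr$. Since $\mathbb Ej=kr/s\le\xi^2r/2$, Lemma 14 bounds the exceptional probability by $2e^{-\xi^4r/2}$.

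*Part (ii).* Put
$$\eta=\varepsilon/8,\quad n=\lceil8/\eta^2\rceil,\quad\kappa_0=2n/\eta,\quad g=1-\eta,\quad x=\kappa/2,\quad r'=\lceil\eta s^*\rceil,\quad r=s^*-r'.$$
Partition the coordinates into $\mathcal A$, $\mathcal V$ and $\mathcal H$, of sizes $s$, $nr$ and $4s$. On these sets, let $v$ equal $1$, $g$ and $0$, respectively. Let $\theta^*=x$ on a uniformly random $r$-subset $\mathcal S$ of $\mathcal V$ and on a uniformly random $r'$-subset $\mathcal S'$ of $\mathcal H$, and let $\theta^*=0$ elsewhere. Then
$$C=rg(x-ng)\ge(1-\eta)^2rx,\qquad C+\|w_{\mathcal I}\|^2=s^*x^2-rgx,\qquad\|w_{\mathcal A}\|^2=s .$$
For large $s^*$ we have $r\ge(1-2\eta)s^*$. Since $s\le(1-\varepsilon)s^*x^2$, the condition number is at most
$$\frac{s+s^*x^2}{C}\le\frac{(1-\varepsilon/2)\,\kappa}{(1-2\eta)(1-\eta)^2}\le\kappa .$$

Let $j=|\mathcal S\cap\widetilde{\mathcal A}|$ and $j'=|\mathcal S'\cap\widetilde{\mathcal A}|$. Using $v-\tau w=(1-\tau)v+\tau\theta^*$ and $1-g^2\ge\eta$,
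$$\begin{aligned}D(\tau)&\ge\tau^2x^2\big(s^*-j-j'-r/x\big)+k\eta(1-\tau)^2-2jgx\,\tau(1-\tau)\\&\ge\tau^2x^2\Big(s^*-j-j'-\frac rx-\frac{j^2}{k\eta}\Big).\end{aligned}$$
We have $\mathbb Ej\le k/n$ and $\mathbb Ej'\le r'/4$. By Lemma 14, the bounds $j\le(k+r)/n$ and $j'\le r'/2$ both hold except with probability
$$2e^{-2r/n^3}+2e^{-r'^2/(8s)}\le4e^{-bs^*}.$$
When they hold, $j\le\min(k,r)$ gives $j^2/k\le j(k+r)/(nk)\le2r/n$. Since $x\ge4/\eta$ and $n\ge8/\eta^2$, the last parenthesis is at least $r'/2-\eta r/4-\eta r/4\ge0$. $\blacksquare$

**Lemma 16.** *Let $\mathcal D$ consist of $k\le s$ indices drawn from $\mathcal J$ using $z$. Let $\mathcal J'$ index the $\ell$ largest $|z_j|$, with $\mathcal J'=\mathcal J$ if $|\mathcal J|\le\ell$. If $x\in\mathbb R^{\mathcal J}$ has support $\mathcal S$ of size $k$, then*
$$\varphi\,\mathbb E\|x_{\mathcal J\setminus\mathcal D}\|^2\le\|(x-z)_{\mathcal J'\cup\mathcal S}\|^2 .$$

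**Proof.** The claim is immediate if $k=0$ or if $z$ has at most $k$ nonzero entries. Otherwise (5) applies. Maximizing over $x_j$ gives
$$\varphi(1-\pi_j)x_j^2-(x_j-z_j)^2\le\frac{z_j^2}{1-\varphi+\varphi\pi_j}-z_j^2\le\lambda-\min(z_j^2,\lambda).$$
The second inequality follows from (5) in each of the cases $\pi_j=0$, $0<\pi_j<1$ and $\pi_j=1$.

Sum over $j\in\mathcal S$. It suffices to show that $k\lambda\le\sum_{j\in\mathcal J'}\min(z_j^2,\lambda)$, since the sum is then at most $\|z_{\mathcal J'\setminus\mathcal S}\|^2$. Whenever $\pi_j>0$,
$$\min(z_j^2,\lambda)=\lambda(1-\varphi+\varphi\pi_j)\ge\lambda\max(\pi_j,1-\varphi).$$
If $\mathcal J'$ contains every index with $\pi_j>0$, the bound follows from $\sum_j\pi_j=k$. Otherwise all $\ell$ indices of $\mathcal J'$ have $\pi_j>0$, and it follows from $\ell(1-\varphi)=s\ge k$. $\blacksquare$

**Proof of Theorem 10.** Let $\theta=\theta^{\mathcal A}$, $d=\nabla f(\theta)$, $e=\theta-\theta^*$ and $z=\theta-d/\sqrt{mM}$. Then $z=\theta$ on $\mathcal A$, and $z$ is proportional to $d$ outside $\mathcal A$.

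Let $\mathcal D$ be the random candidate for $k=|\mathcal A^*\setminus\mathcal A|$. Apply Lemma 16 with $x=\theta^*$, once on $\mathcal A$ and once on its complement. This gives a set $\mathcal T\supseteq\mathcal A\cup\mathcal A^*$ of size at most $2s+\ell$ with
$$\varphi\,\mathbb E\|\theta^*_{[p]\setminus\mathcal D}\|^2\le\|(z-\theta^*)_{\mathcal T}\|^2 . \tag{7}$$

Put $W=(M+m)\langle d,e\rangle-mM\|e\|^2-\|d_{\mathcal T}\|^2$. Apply the necessity part of Lemma 13 to $f-\frac c2\|\cdot\|^2$ on the coordinates $\mathcal T$. It gives
$$W\ge0,\qquad2(f(\theta)-f(\theta^*))\ge\langle d,e\rangle-\frac W{M-m}.$$
Since $(\sqrt M-\sqrt m)^2\le M-m$, it follows that
$$mM\|(z-\theta^*)_{\mathcal T}\|^2=(\sqrt M-\sqrt m)^2\langle d,e\rangle-W\le2(\sqrt M-\sqrt m)^2\big(f(\theta)-f(\theta^*)\big). \tag{8}$$
Finally, $F(\mathcal D)\le f(\theta^*|_{\mathcal D})\le f(\theta^*)+\frac M2\|\theta^*_{[p]\setminus\mathcal D}\|^2$. With (7) and (8), this proves the stated bound for $\mathbb EF(\mathcal D)$, and hence for the best candidate. $\blacksquare$
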